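\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}

\title{Negative interspike-interval correlations under adaptation
with arbitrarily many time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study interval correlations in neurons whose adaptation kernel $h$ is
integrable and has a log-convex slope $-h'$. This includes all positive sums
of decaying exponentials and integrable power laws. Neither the adaptation nor
the noise is assumed to be weak. We first prove an inequality, valid for every
stationary spike train with finite mean interval, between an interval and the
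adaptation present at its end. It implies that adjacent intervals have a
correlation coefficient $-1/2\le\rho_1<0$ in adapting escape-noise neurons
with a nondecreasing log-concave recovery function, for a class of rate
functions that contains the exponential and the softplus. We then consider
neurons in which neither a larger current nor a later reset can advance the
next spike, such as white-noise integrate-and-fire neurons reflected at the
reset. Under a moment condition, their stationary regime exists and is unique,
and the serial correlations are absolutely summable. Their sum is at most
$-R^2$, where $R^2$ is the fraction of the interval variance explained by the
past. An example with two time constants shows that inhibitory feedback alone
does not fix the sign of $\rho_1$. For white-noise neurons with several time
constants that sign remains open.
\end{abstract}

\section{Introduction}

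In many neurons each spike leaves behind an inhibitory current that delays
the following ones. This adaptation is the usual explanation for negative
correlations between interspike intervals \cite{liu}. Such correlations make
spike counts more reliable and improve the detection of weak signals
\cite{ratnam,chacron}. The customary argument is that a long interval lets the
current decay, so that the next interval is short. The argument is incomplete.
A long interval is also evidence that the current was large, and a slow
current may still be large afterwards. The sign of the correlation depends on
the balance between these two effects.

For a single exponential current, the law of one interval is a
first-passage-time problem with an exponential drift. Urdapilleta solved it as
a series in the amplitude of the current, first for Brownian motion
\cite{u2012} and then for general potentials \cite{u2015}. His stated purpose
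was to describe the whole spike train through a hidden Markov model, and he
obtained the serial correlations in this way for weak adaptation
\cite{u2011,u2016}. Schwalger, Lindner and co-workers treated adaptation of any
strength for weak noise \cite{s2010,s2013,ramlow}. Outside these limits, the
correlations have been evaluated numerically from master or Fokker--Planck
equations with one adaptation variable \cite{farkhooi,braun}.

Cortical neurons, however, adapt on many time scales \cite{lacamera,lundstrom}.
The kernels fitted to them in escape-noise models follow power laws over
several decades \cite{pozzorini}. The hidden state is then a whole function,
and the available theory relies on approximations such as the quasi-renewal
closure \cite{naud,deger}. Even the classical theorems on the existence of a
unique stationary regime require weak feedback or a kernel with a finite first
moment \cite{bremaud}. We know of no proof that adaptation with several time
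scales produces negative correlations beyond perturbation theory.

In this work we obtain such proofs without computing the interval density or
the law of the hidden state. Theorem~\ref{thm1} is an inequality that holds for
every spike train, however it is generated. Theorem~\ref{thm2} deduces the sign
of the correlation between adjacent intervals for escape noise, under shape
conditions met by the standard exponential model. Theorem~\ref{thm3} constructs
the stationary regime and bounds the sum of all correlations for a wider class,
which includes white-noise neurons reflected at the reset. In the second part
we compare spiking mechanisms, and show that with two time constants some
restriction on the mechanism is necessary.

Several ingredients are borrowed. Lemma~\ref{lem1} is a matrix form of
Kaluza's sign theorem \cite{kaluza}, of a kind also used for variable-step
discretizations of convolutions \cite{liao}, and we verify its hypothesis by
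total positivity \cite{karlin}. Linearized around a periodic train,
Theorem~\ref{thm1} becomes an inequality of the Zames--Falb type \cite{zames}.
Comparing two sequences through a third that dominates both recalls Crandall
and Tartar \cite{crandall}. The stationary regime is built by Loynes' backward
scheme \cite{loynes}, and its covariances are expanded in martingale
differences as in \cite{gordin}.

\section{Theoretical framework}

We define the models, prove the general inequality, and then turn to the
correlations.

\subsection{The system}

Spikes occur at times $t_n$, and $T_n=t_n-t_{n-1}>0$. Each spike adds a copy
of a kernel $h$ to the adaptation current. Throughout the paper we assume:
\begin{itemize}
\item[(K)] $h$ is positive, integrable and continuously differentiable on
$[0,\infty)$, and $g=-h'$ is positive and log-convex.
\end{itemize}
Sums of log-convex functions are log-convex. Hence (K) holds for every finite
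sum $\sum_i c_i\rme^{-t/\tau_i}$ with $c_i>0$. It also holds for
$(1+t/\tau)^{-\gamma}$ with $\gamma>1$, and for any $\gamma>0$ if an
exponential cut-off is included. We write $\alpha=\int_0^\infty h$. The
function $h(t)=\int_0^\infty g(t+v)\,\rmd v$ is itself log-convex, so
\begin{equation}\label{lc}
\frac{g(s+v)}{g(s+v')}\quad\text{and}\quad\frac{h(s+v)}{h(s+v')}
\quad\text{are nondecreasing in $s$ when } v\ge v'.
\end{equation}

The current that governs the interval following spike $n$ is
\begin{equation}\label{current}
a_n(s)=\sum_{k\le n}h(s+t_n-t_k),\qquad s\ge0 .
\end{equation}
A neuron is specified by its survival probability $F(t|a)$ under a continuous,
nonnegative, nonincreasing current $a$:
\begin{equation}\label{neuron}
\Prob(T_{n+1}>t\,|\,T_n,T_{n-1},\dots)=F(t|a_n).
\end{equation}
For \emph{escape noise} \cite{gerstner},
\begin{equation}\label{escape}
F(t|a)=\exp\Big[-\int_0^t r(s)\,f(a(s))\,\rmd s\Big].
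\end{equation}
The rate function $f$ is positive and continuous on $[0,\infty)$. The recovery
function $r\ge0$ is nondecreasing and not identically zero. With $r=1$ this is
a nonlinear Hawkes process, and $f(a)=\rme^{\mu-a}$ gives the usual
generalized linear model. For \emph{white noise}, $F(t|a)$ is the probability
that the solution of
\begin{equation}\label{langevin}
\frac{\rmd x}{\rmd s}=\mu(x)-a(s)+\xi(s),\qquad x(0)=x_0<x_{\rm thr},
\end{equation}
has not reached $x_{\rm thr}$ by time $t$. Here $\mu$ is Lipschitz and $\xi$ is
Gaussian white noise with $\E[\xi(s)\xi(s')]=2D\delta(s-s')$, $D>0$. The neuron
has a \emph{floor} if $x$ is reflected at $x_0$, as in \cite{fusi}. The system
of \cite{u2012} has constant $\mu$, no floor and an exponential kernel.

A train \emph{starts from rest} if it has a first spike. It is
\emph{stationary} if $(T_n)_{n\in\mathbb Z}$ is a stationary sequence, and then
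we put
\[
m=\E T_0,\qquad C_k=\Cov(T_0,T_k),\qquad \rho_k=C_k/C_0 .
\]
Statements about $\rho_k$ presuppose $C_0>0$. In a stationary train the sum
\eqref{current} converges almost surely, because $t_n-t_k$ grows at least
linearly in $n-k$ by the ergodic theorem.

\subsection{An inequality for arbitrary spike trains}

We measure a current by a number, its \emph{load},
\begin{equation}\label{load}
\Phi(a)=\int_0^\infty\nu(s)\,\Omega(a(s))\,\rmd s .
\end{equation}
The window $\nu\ge0$ is log-concave, has compact support in $[0,\infty)$ and
has positive integral. The derivative $\omega=\Omega'$ satisfies:
\begin{itemize}
\item[(W)] $\omega$ is positive and nonincreasing on $(0,\infty)$, and
$\chi(x)=\log\omega(\rme^x)$ is concave.
\end{itemize}
Every positive, nonincreasing, log-concave $\omega$ satisfies (W). In
particular, $\Omega$ may be linear. We write $\eta_n=\Phi(a_n)$.

A periodic train of period $p$ has the load
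$c(p)=\Phi\big(\sum_{k\ge0}h(\cdot+kp)\big)$. This function is continuous and
decreases strictly from $\Omega(\infty)\int\nu$ to $\Phi(h)$. In a stationary
train $\eta_0$ lies strictly between these limits. We may therefore define the
\emph{equivalent period} $P$ by $c(P)=\eta_0$.

\begin{theorem}\label{thm1}
Assume {\rm(K)}, and let $\Phi$ be a load.

{\rm(i)} Any two trains $T_1,\dots,T_N$ and $T'_1,\dots,T'_N$ that start from
rest, with loads $\eta_n$ and $\eta'_n$, satisfy
\begin{equation}\label{finite}
\sum_{n:\ \eta_n>\eta'_n}(T_n-T'_n)\ \le\ 0\ \le
\sum_{n:\ \eta_n\le\eta'_n}(T_n-T'_n).
\end{equation}

{\rm(ii)} Any stationary train with $m<\infty$ satisfies, for all $p>0$,
\begin{equation}\label{stat}
\E[T_0-p\,;\,P\le p]\ \le\ 0\ \le\ \E[T_0-p\,;\,P>p].
\end{equation}

{\rm(iii)} In such a train, $\Cov(T_0,\psi(\eta_0))\le0$ for every
nondecreasing $\psi$ for which $\psi(\eta_0)$ and $T_0\psi(\eta_0)$ are
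integrable. The inequality is strict if $\psi$ is strictly increasing and
$\eta_0$ is not almost surely constant.
\end{theorem}

Thus the intervals that end with more adaptation than a train of period $p$
have mean at most $p$, and the others have mean at least $p$. The proof has
three steps.

\subsubsection{Infinitesimal variations.}

Consider spikes $t_0\le\dots\le t_N$ starting from rest. In this step and the
next, intervals of length zero are allowed. In terms of the absolute time $u$,
define
\[
A_n(u)=\sum_{k=0}^{n}h(u-t_k),\qquad
\Gamma_j(u)=\sum_{k=0}^{j-1}g(u-t_k),\qquad
w_n(u)=\nu(u-t_n)\,\omega(A_n(u)),
\]
with $w_n(u)=0$ for $u<t_n$. The load $\eta_n$ is a continuously
differentiable function of $T_1,\dots,T_n$, and
\begin{equation}\label{Q}
Q_{n,j}:=-\frac{\partial\eta_n}{\partial T_j}
=\int_{t_n}^\infty w_n(u)\,\Gamma_j(u)\,\rmd u>0,\qquad 1\le j\le n .
\end{equation}
We set $Q_{n,j}=0$ for $j>n$.

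\begin{lemma}\label{lem1}
Let $y=Qx$. If for each $j$ either $x_j\ge0$ or $y_j\ge0$, then $y_j\ge0$ for
all $j$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{lr}
w_n(u)\,w_{n+1}(v)\ge w_n(v)\,w_{n+1}(u)\qquad\text{for }u<v .
\end{equation}
This is trivial if $u<t_{n+1}$. Otherwise, the factors $\nu$ satisfy it by
log-concavity, and it remains to see that $\omega(A_{n+1})/\omega(A_n)$ is
nondecreasing on $[t_{n+1},\infty)$. The logarithm of this ratio is
$\chi(b+d)-\chi(b)$, with $b=\log A_n$ and $d=\log(A_{n+1}/A_n)\ge0$. By (W) it
is nonincreasing in $b$ and in $d$. Both $b$ and $d$ are nonincreasing in time,
the latter by \eqref{lc}. This proves \eqref{lr}.

For $j<l\le n$, the ratio $\Gamma_j/\Gamma_l$ is nondecreasing on
$[t_n,\infty)$ by \eqref{lc}, because the additional terms of $\Gamma_l$ come
from more recent spikes. Therefore
\begin{align*}
Q_{n+1,j}Q_{n,l}-Q_{n,j}Q_{n+1,l}
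=\iint_{t_n\le u<v}&\big[w_n(u)w_{n+1}(v)-w_n(v)w_{n+1}(u)\big]\\
&\times\big[\Gamma_l(u)\Gamma_j(v)-\Gamma_j(u)\Gamma_l(v)\big]\,\rmd u\,\rmd v
\ \ge0 ,
\end{align*}
which means that
\begin{equation}\label{ratio}
Q_{n+1,j}/Q_{n,j}\ \text{ is nonincreasing in } j\in\{1,\dots,n\}.
\end{equation}

Next, let $(q_1,\dots,q_n)$ be a nonnegative vector such that $q_j/Q_{n,j}$ is
nonincreasing. We claim that it is a nonnegative combination of the first $n$
rows of $Q$. For $n=1$ this is clear. For $n>1$, subtract $q_n/Q_{n,n}$ times
row $n$. The remainder $q'$ has $q'_n=0$, and $q'_j/Q_{n,j}$ is nonnegative and
nonincreasing. By \eqref{ratio}, the same is true of $q'_j/Q_{n-1,j}$ for
$j\le n-1$. The claim follows by induction.

By \eqref{ratio}, the claim applies to $q_j=Q_{n+1,j}$. Hence
\[
y_{n+1}=Q_{n+1,n+1}\,x_{n+1}+\sum_{k=1}^{n}\kappa_{n,k}\,y_k,
\qquad \kappa_{n,k}\ge0 .
\]
Together with $y_1=Q_{1,1}x_1$, this proves the lemma by induction.
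\end{proof}

\subsubsection{Finite trains.}

\begin{lemma}\label{lem2}
Let $T$ and $\tilde T$ start from rest. If $\tilde\eta_j\ge\eta_j$ for all
$j<n$ and $\tilde T_n=T_n$, then $\tilde\eta_n\ge\eta_n$.
\end{lemma}

\begin{proof}
We join the two trains by a path $T(\theta)$, $0\le\theta\le1$. For
$j=1,\dots,n-1$ in turn, let $T_j(\theta)\ge0$ be the interval for which the
$j$th load equals the target $(1-\theta)\eta_j+\theta\tilde\eta_j$. If the load
is below the target even for an interval of length zero, put $T_j(\theta)=0$.
Finally, put $T_n(\theta)=T_n$. The path runs from $T$ to $\tilde T$.

As the $j$th interval tends to infinity, the $j$th load tends to
$\Phi(h)<\eta_j$, uniformly in the earlier intervals. Thus $T_j(\theta)$ exists
and is bounded. On bounded sets the entries of $Q$ are bounded and its diagonal
is bounded away from zero. By induction on $j$, each $T_j(\theta)$ is therefore
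Lipschitz.

At a point $\theta\in(0,1)$ of differentiability, let $x=-\rmd T/\rmd\theta$.
Then $y=Qx$ is the derivative of the loads. If $j<n$ and $T_j(\theta)>0$, we
have $y_j=\tilde\eta_j-\eta_j\ge0$. If $T_j(\theta)=0$, then $x_j=0$ because
$T_j$ is at a minimum. Also $x_n=0$. Lemma~\ref{lem1} gives $y_n\ge0$, and we
integrate over $\theta$.
\end{proof}

To prove part (i) of Theorem~\ref{thm1}, we splice the two trains:
\[
\tilde T_n=\begin{cases}T_n&\text{if }\eta_n>\eta'_n,\\
T'_n&\text{otherwise.}\end{cases}
\]
Then $\tilde\eta_n\ge\max(\eta_n,\eta'_n)$ for all $n$. This follows by
induction, applying Lemma~\ref{lem2} at step $n$ to the train from which
$\tilde T_n$ was taken.

Let all three trains begin at time $0$. If $n$ were the first index with
$\tilde t_n>t_n$, we would have $\tilde t_n-\tilde t_k>t_n-t_k$ for all $k<n$,
and so $\tilde\eta_n<\eta_n$. Hence $\tilde t_N\le t_N$, and likewise
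$\tilde t_N\le t'_N$. These are the two inequalities in \eqref{finite}.

\subsubsection{Stationary trains.}

Apply \eqref{finite} to $N$ consecutive intervals of a stationary train,
discarding the earlier spikes, and to $T'_n=p$. By stationarity, the expected
contribution of index $n$ to the left sum is
$\E[T_0-p\,;\,\eta^{[n]}>\eta'_n]$. Here $\eta^{[n]}$ is the load at spike $0$
when only the $n$ preceding spikes are kept. As $n\to\infty$,
$\eta^{[n]}\to\eta_0$ and $\eta'_n\to c(p)$.

If $\Prob(P=p)=0$, this contribution tends to $\E[T_0-p\,;\,P\le p]$ by
dominated convergence. Dividing by $N$ and letting $N\to\infty$ gives the first
inequality in \eqref{stat}. The second follows in the same way. Both
expressions are right-continuous in $p$, so the countably many excluded values
are covered as well. This proves (ii).

From \eqref{stat},
\begin{equation}\label{quant}
\Cov(T_0,\mathbf 1_{P>p})\ \ge\
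\max\big\{(p-m)\,\Prob(P>p),\ (m-p)\,\Prob(P\le p)\big\}\ \ge\ 0 .
\end{equation}
By a limit, $\Cov(T_0,\mathbf 1_{P\ge p})\ge0$ too. Since
$\psi(\eta_0)=\psi(c(P))$ is nonincreasing in $P$, integration over its level
sets gives the inequality in (iii). If $P$ is not constant, the middle term of
\eqref{quant} is positive on an interval of values of $p$, which gives
strictness. This completes the proof of Theorem~\ref{thm1}.\qed

\subsection{Correlation between adjacent intervals}

\begin{theorem}\label{thm2}
Assume {\rm(K)}. Consider the escape-noise neuron \eqref{escape} with $r$
log-concave and $f$ continuously differentiable, such that $\omega=|f'|$
satisfies {\rm(W)}. If $f$ is decreasing, every stationary train with finite
interval variance satisfies
\begin{equation}\label{main}
\E[T_0\,|\,T_1>t]<m\quad\text{whenever }\int_0^t r>0,
\qquad\text{and}\qquad\rho_1<0 .
\end{equation}
If $f$ is increasing, both inequalities are reversed.
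\end{theorem}

\begin{proof}
Let $f$ be decreasing. Take the load with $\nu=r\mathbf 1_{[0,t]}$ and
$\Omega=-f$, so that $F(t|a_0)=\rme^{\eta_0}$. Given the earlier intervals,
$T_0$ has a density and $\eta_0$ is strictly decreasing in $T_0$. Hence
$\eta_0$ is not constant, and Theorem~\ref{thm1}(iii) gives
\[
\Cov(T_0,\mathbf 1_{T_1>t})=\Cov(T_0,\rme^{\eta_0})<0 .
\]
If $\int_0^t r=0$, this covariance vanishes. Integration over $t$ gives
$C_1<0$. If $f$ is increasing, take $\Omega=f$, so that
$F(t|a_0)=\rme^{-\eta_0}$.
\end{proof}

The decreasing rate functions covered include $\rme^{\mu-\beta a}$,
$\log(1+\rme^{\mu-\beta a})$ and $(1+a)^{-\beta}$, for all real $\mu$, all
$\beta>0$ and any positive prefactor. The recovery function may be a constant,
a dead time, or $1-\rme^{-s/\tau}$. For these neurons the next subsection shows
that the stationary train exists, is unique and has $\rho_1\ge-1/2$. The
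increasing case includes the linear Hawkes process.

\subsection{Stationary regime and cumulative correlation}

We call a neuron \emph{ordered} if, for all $t,\delta\ge0$,
\begin{equation}\label{H}
F(t+\delta\,|\,\tilde a)\le F(t\,|\,a)\qquad\text{whenever }
\tilde a(\delta+s)\le a(s)\ \text{ for }0\le s\le t,
\end{equation}
and if under each constant current its interval is almost surely positive and
has a finite second moment. Condition \eqref{H} says that neither a larger
current nor a later reset can advance the next spike, in distribution.

An escape-noise neuron is ordered for any nonincreasing $f$, directly from
\eqref{escape}. A white-noise neuron with a floor is ordered for any $\mu(x)$
and $D$. Indeed, a copy reset $\delta$ earlier has either fired already or lies
at or above $x_0$ when the other copy is reset. Driven by the same noise and a
smaller current, it stays above the other copy. The moments are finite because
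the motion is confined to $[x_0,x_{\rm thr}]$.

\begin{theorem}\label{thm3}
Assume {\rm(K)}, and let the neuron be ordered.

{\rm(i)} There is exactly one stationary train in law, and $C_0<\infty$.
Starting from rest, the $n$th interval is stochastically nondecreasing in $n$
and converges in law to the stationary interval.

{\rm(ii)} Let $R^2=\Var\big(\E[T_1|T_0,T_{-1},\dots]\big)/C_0$. Then
$\rho_k\ge-1/2$ for all $k\ge1$, $\sum_{k\ge1}|\rho_k|\le3/2$, and
\begin{equation}\label{sum}
-\frac12\ \le\ \sum_{k\ge1}\rho_k\ \le\
-\max\Big\{R^2,\ \frac13\sum_{k\ge1}|\rho_k|\Big\}.
\end{equation}

{\rm(iii)} $R^2>0$ for escape noise with strictly decreasing $f$, and for white
noise with a floor.
\end{theorem}

To prove this, we generate the intervals through their quantiles. Let $U_n$ be
independent and uniform on $(0,1)$, and put
\begin{equation}\label{rec}
T_{n+1}=G(a_n,U_{n+1}),\qquad G(a,U)=\min\{t:F(t|a)\le1-U\}.
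\end{equation}
The function $G$ is nondecreasing in $U$, and \eqref{H} implies
\begin{equation}\label{G}
G(\tilde a,U)\le\delta+G(a,U)\qquad\text{if }\tilde a(\delta+s)\le a(s)
\ \text{ for }0\le s\le G(a,U).
\end{equation}
With $\delta=0$, this shows that $G$ is nondecreasing in $a$. It is also
continuous under uniform convergence to a strictly decreasing current $a$. For
any $\delta>0$, the difference $a(s)-a(s+\delta)$ has a positive lower bound on
bounded sets, so \eqref{G} eventually applies in both directions.

\subsubsection{Response to a change in one interval.}

\begin{lemma}\label{lem3}
Let two trains with finite currents have the same intervals before index $0$,
have $\tilde T_0\le T_0$, and obey \eqref{rec} with the same $U_1,U_2,\dots$
Then, for all $n\ge1$,
\begin{equation}\label{resp}
\tilde T_n\ge T_n\qquad\text{and}\qquad
\sum_{k=0}^n\tilde T_k\le\sum_{k=0}^nT_k .
\end{equation}
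The case $T_0=\infty$, in which the train $T$ starts from rest at spike $0$, is
included.
\end{lemma}

So shortening one interval cannot shorten any later one, and the total
compensation never exceeds the original change.

\begin{proof}
For the second inequality we may assume $T_0<\infty$ and
$\tilde t_{-1}=t_{-1}$. Suppose $\tilde t_k\le t_k$ for all $k\le n$, and let
$\delta=t_n-\tilde t_n$. Then $\tilde a_n(\delta+s)\le a_n(s)$, and \eqref{G}
gives $\tilde t_{n+1}\le t_{n+1}$.

For the first inequality it suffices to prove $\tilde a_n\ge a_n$ for all
$n\ge0$. This is clear for $n=0$. Assume it up to $n-1$, so that
$\tilde T_k\ge T_k$ for $1\le k\le n$. Put $\delta=\tilde T_n-T_n$ and
\[
d(s)=\tilde a_{n-1}(\delta+s)-a_{n-1}(s)
=\sum_{k\le n-1}\big[h(s+\tilde v_k)-h(s+v_k)\big],
\]
where $v_k=t_{n-1}-t_k$ and $\tilde v_k=\delta+\tilde t_{n-1}-\tilde t_k$.
Absent spikes have infinite age. Since $\tilde a_n(s)-a_n(s)=d(T_n+s)$, we must
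show that $d\ge0$ on $[T_n,\infty)$.

For $k\ge0$ we have $\tilde v_k\ge v_k$. For $k<0$ we have $\tilde v_k\le v_k$,
by the second inequality in \eqref{resp}. Consequently
\[
M(v)=\#\{k:\tilde v_k\le v\}-\#\{k:v_k\le v\}
\]
is nonpositive for $v<\tilde v_0$ and nonnegative for $v\ge\tilde v_0$. By
\eqref{lc}, the function
\begin{equation}\label{cross}
\frac{d(s)}{g(s+\tilde v_0)}
=\int_0^\infty\frac{g(s+v)}{g(s+\tilde v_0)}\,M(v)\,\rmd v
\end{equation}
is nondecreasing in $s$. It is thus enough to show that $d(T_n)\ge0$.

Suppose $d(T_n)<0$. Then $d<0$ on $[0,T_n]$ by \eqref{cross}, and $\delta>0$ by
the induction hypothesis. By continuity, some $\delta'\in[0,\delta)$ still
satisfies $\tilde a_{n-1}(\delta'+s)\le a_{n-1}(s)$ on $[0,T_n]$. Now \eqref{G}
gives $\tilde T_n\le\delta'+T_n<\tilde T_n$, a contradiction.
\end{proof}

\subsubsection{Existence and uniqueness.}

Let $T^{(N)}$ obey \eqref{rec} and start from rest at spike $-N$. By
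Lemma~\ref{lem3}, $T_n^{(N)}$ is nondecreasing in $N$. We bound it as follows.

Each interval is at least $T_k^-=G(0,U_k)$, and these variables are positive,
independent and identically distributed. Fix $b>1/\E T_0^-$ and define
\[
Z_n=\sup_{j\ge0}\Big[j+1-b\sum_{i=0}^{j-1}T^-_{n-i}\Big]\ \ge1 .
\]
The random walk in this formula has negative drift and steps bounded above, so
$Z_n$ has an exponential tail. At spike $n$, at most $Z_n+bv$ spikes have age
$\le v$. Integrating against $g(s+v)$ gives
$a_n^{(N)}(s)\le Z_nh(s)+b\alpha$. Since $h(s)\le\alpha/s$, the current is at
most $K=(1+b)\alpha$ for $s\ge Z_n$. By \eqref{G},
\[
T^{(N)}_{n+1}\le Z_n+G(K,U_{n+1}).
\]

The limit $T_n^*=\lim_NT_n^{(N)}$ is therefore a stationary, square-integrable
sequence. The currents converge uniformly, by dominated convergence with the
ages bounded below by sums of the $T_k^-$. Hence $T^*$ obeys \eqref{rec}. The
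$n$th interval from rest has the law of $T_0^{(n)}$, which proves the statement
about the transient.

Now let $T$ be any stationary train satisfying \eqref{neuron}. Applying the
conditional distribution function to each interval, with independent
randomization at atoms, we can write it in the form \eqref{rec}.
Lemma~\ref{lem3} gives $T_n\ge T_n^{(N)}$ for all $N>-n$, so $T_n\ge T_n^*$ for
all $n$. But then $a_n\le a_n^*$, and so $T_{n+1}\le T^*_{n+1}$. Thus $T=T^*$,
which proves (i).

\subsubsection{Covariances.}

Let $\mathcal F_j$ be generated by the $U_k$ with $k\le j$, and let
$\Pi X=\E[X|\mathcal F_0]-\E[X|\mathcal F_{-1}]$. Define
\[
\zeta=\Pi T_0,\qquad e_k=-\Pi T_k\quad(k\ge1),\qquad Y_n=e_1+\dots+e_n .
\]
By Lemma~\ref{lem3}, given $\mathcal F_{-1}$, each of $\zeta$, $e_k$ and
$\zeta-Y_n$ is a centred nondecreasing function of $U_0$. Any two of them
therefore have a nonnegative expected product. In particular,
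$\E Y_n^2\le\E[\zeta Y_n]$, so $\E Y_n^2\le\E\zeta^2$. The nonnegative terms
$\E[e_ie_j]$ are thus summable, and $Y_n$ has a limit $Y$ in $L^2$. We obtain
\begin{equation}\label{chain}
V:=\sum_{i\ge1}\E e_i^2\ \le\ \E Y^2\ \le\ X:=\E[\zeta Y]\ \le\ \E\zeta^2 .
\end{equation}

Expanding the intervals in martingale differences and using stationarity,
\[
C_0=\E\zeta^2+V,\qquad V=R^2C_0,\qquad
C_k=-\E[\zeta e_k]+\sum_{i\ge1}\E[e_ie_{i+k}]\quad(k\ge1).
\]
Hence $C_k\ge-(\E\zeta^2+\E e_k^2)/2\ge-C_0/2$. By \eqref{chain},
\[
\sum_{k\ge1}|C_k|\le X+\tfrac12\E Y^2\le\tfrac32X\le\tfrac32C_0,\qquad
\sum_{k\ge1}C_k=-X+\tfrac12(\E Y^2-V)\le-\tfrac12(X+V).
\]
Also $C_0+2\sum_{k\ge1}C_k=\E(\zeta-Y)^2\ge0$. These relations give (ii).

In both models of part (iii), $T_0$ is not determined by the past, and $a_0(s)$
is strictly decreasing in $T_0$. It suffices to show that a current which is
strictly larger at all times gives a strictly longer mean interval. For escape
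noise this follows from \eqref{escape}. For white noise, let $\tilde x\le x$ be
driven by the same noise and by currents $\tilde a>a$. If both first reached
the threshold at the same time, $x-\tilde x$ would vanish there with derivative
$\tilde a-a>0$. It would then have been negative just before, which is
impossible. This completes the proof of Theorem~\ref{thm3}.\qed

\section{Comparison between spiking mechanisms}

Theorem~\ref{thm1} makes no reference to the spiking mechanism. We apply it to
three further settings and then give an example with the opposite sign.

\subsection{A single time constant}

\begin{corollary}\label{cor1}
If $h(t)=h(0)\rme^{-t/\tau}$ and the neuron is ordered, then $\rho_k\le0$ for
every $k\ge1$.
\end{corollary}

\begin{proof}
Here $a_n(s)=z_n\rme^{-s/\tau}$, and $z_n$ is proportional to a linear load.
Multiplying $z_n$ by $\rme^{\delta/\tau}$ lengthens $T_{n+1}$ by an amount
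between $0$ and $\delta$, by \eqref{G}. Hence
$z_{n+1}=h(0)+z_n\rme^{-T_{n+1}/\tau}$ is nondecreasing in $z_n$. It follows
that $\E[T_k|z_0]$ is nondecreasing in $z_0$, and Theorem~\ref{thm1}(iii)
applies.
\end{proof}

For white-noise neurons with a floor, no correlation is therefore positive, at
any lag, for any potential, noise intensity and adaptation strength. Without a
floor, strong adaptation can make the signs alternate \cite{s2013}.

\subsection{Noise redrawn at each spike}

Let $\rmd x/\rmd s=\mu-\lambda x-a(s)$, with a leak $\lambda\ge0$. Suppose that
the triple $(\mu,x_0,x_{\rm thr})$ is drawn independently from a fixed
distribution at each spike, with $x_0<x_{\rm thr}$ and
$\mu>\lambda x_{\rm thr}$.

\begin{corollary}
Under {\rm(K)}, every stationary train of this neuron with finite interval
variance has $\rho_1\le0$.
\end{corollary}

\begin{proof}
Continue the trajectory beyond the threshold. The function
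$\rme^{\lambda s}(x(s)-x_{\rm thr})$ starts negative. Its derivative,
$\rme^{\lambda s}(\mu-\lambda x_{\rm thr}-a_0(s))$, can change sign only from
negative to positive. Thus $T_1>t$ exactly when $x(t)<x_{\rm thr}$. The
conditional probability of this event is a nondecreasing function of the load
$\int_0^t\rme^{\lambda s}a_0(s)\,\rmd s$. Apply Theorem~\ref{thm1}(iii) and
integrate over $t$.
\end{proof}

\subsection{The Brownian neuron without a floor}

We return to the system of \cite{u2012}, now with a general kernel. Let $\mu>0$
be constant in \eqref{langevin}, and let $B_n=\int_0^\infty a_n(s)\,\rmd s$.

\begin{corollary}\label{cor3}
Under {\rm(K)}, every stationary train of this neuron with $\E T_0^2<\infty$
and $\E B_0^2<\infty$ satisfies
\[
\lim_{n\to\infty}\frac{\Var(t_n-t_0)}{n}=\frac{2Dm}{\mu^2}<C_0 .
\]
Equivalently, $\sum_{k\ge1}\rho_k<0$ in the Ces\`aro sense.
\end{corollary}

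\begin{proof}
Integration of \eqref{langevin} over one interval gives
\[
\mu T_{n+1}+B_{n+1}=x_{\rm thr}-x_0+\alpha+B_n-W_{n+1},
\]
where $W_{n+1}$ is the integrated noise. By Wald's identities, the $W_n$ are
martingale differences with variance $2Dm$. Summing over $n$ gives the limit.
Taking variances of both sides gives
\[
\mu^2C_0=2Dm-2\mu\,\Cov(T_0,B_0).
\]
Now $B_0$ is the sum of the linear loads $\int_j^{j+1}a_0$, $j\ge0$. None of
them is constant, because $T_0$ is not determined by the past. By
Theorem~\ref{thm1}(iii), $\Cov(T_0,B_0)<0$.
\end{proof}

\subsection{A positive correlation produced by two adaptation currents}

For $k=1$, the proof of Corollary~\ref{cor1} uses only that a larger current
delays the spike, which is \eqref{H} with $\delta=0$. With two time constants
this property is not sufficient.

Take $h(t)=4^{-t}+10^{-5}\rme^{-t/100}$ and a small $\epsilon>0$. After each
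spike, one of the following rules is chosen independently of the past.
\begin{enumerate}
\item With probability $1-3\epsilon$: $T=1$ if $a(0)\le1.34$, and $T=5/4$
otherwise.
\item With probability $\epsilon$: $T=10^{-3}$ if $a(0)\le1.1$, and otherwise
rule 1 is used.
\item With probability $\epsilon$: $T=2000$.
\item With probability $\epsilon$: $T=1$ if $a(0)\le1.34$. Otherwise $T=2000$
if $a(2000)\le2.5\times10^{-5}\rme^{-20}$, and $T=1/(8\epsilon^3)$ if not.
\end{enumerate}
Each rule is nondecreasing in the current and uses the current only up to the
time of the spike.

Let $y=\sum_{k\le n}\rme^{-(t_n-t_k)/100}$. It stays below $110$, so the slow
component contributes less than $0.002$ to $a(0)$. The train is a function of a
Markov chain with the following states.
\begin{center}
\begin{tabular}{cllll}
\hline
State & Preceding intervals & $a(0)$ & $y$ & Stationary probability\\
\hline
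O & at least $2000$ & $1.00$ & $1.00$ & $\sim\epsilon$\\
I & $10^{-3}$ & $2.00$ & $2.00$ & $\sim\epsilon^2$\\
II & $10^{-3}$, then $5/4$ & $1.35$ & $2.98$ & $\sim\epsilon^2$\\
N & all other cases & between $1.2$ and $1.336$ & & $\to1$\\
\hline
\end{tabular}
\end{center}
The shortest interval can occur only from O. The longest requires both
$a(0)>1.34$ and $y$ above approximately $2.5$, so it occurs only from II. Its
probability is asymptotic to $\epsilon^3$. It is always preceded by an interval
$5/4$, and the mean of the following interval tends to $1$. As $\epsilon\to0$,
\[
m\to1+\frac18,\qquad
\E[T_0T_1]\to1+\frac18\cdot\frac54+\frac18,\qquad
C_1\to\frac1{64}>0 .
\]
Thus purely inhibitory feedback with two decaying exponentials can correlate
adjacent intervals positively.

\section{Concluding remarks and discussion}

We have studied adaptation with arbitrarily many time scales, for kernels
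satisfying (K) and without a small parameter. For adapting escape-noise neurons
that meet the shape conditions of Theorem~\ref{thm2}, the unique stationary
train has $-1/2\le\rho_1<0$. For all ordered neurons, including white-noise
neurons with a floor, Theorem~\ref{thm3} gives
\[
\lim_{n\to\infty}\frac{\Var(t_n-t_0)}{nC_0}
=1+2\sum_{k\ge1}\rho_k\ \le\ 1-2R^2 .
\]
Any dependence of the mean interval on the past therefore makes such a train
more regular, over long times, than the renewal train with the same interval
distribution. It also follows that the past can explain at most half of the
interval variance. These bounds and the conditional inequality \eqref{main}
contain no model parameters, so they can be checked on a recording without
fitting a kernel.

Two questions are not settled here. With several time constants, we have not
determined the sign of the individual $\rho_k$ for $k\ge2$. For white-noise
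neurons with several time constants, we have determined the sign of the
cumulative correlation in the settings of Theorem~\ref{thm3} and
Corollary~\ref{cor3}, but not the sign of $\rho_1$. The last example shows that
a proof of $\rho_1<0$ there would have to use more than the inhibitory nature
of the current.

\begin{thebibliography}{99}
\bibitem{liu} Liu Y-H and Wang X-J 2001 \textit{J. Comput. Neurosci.}
\textbf{10} 25
\bibitem{ratnam} Ratnam R and Nelson M E 2000 \textit{J. Neurosci.}
\textbf{20} 6672
\bibitem{chacron} Chacron M J, Longtin A and Maler L 2001 \textit{J. Neurosci.}
\textbf{21} 5328
\bibitem{u2012} Urdapilleta E 2012 Series solution to the first-passage-time
problem of a Brownian motion with an exponential time-dependent drift,
arXiv:1204.6280
\bibitem{u2015} Urdapilleta E 2015 First-passage-time statistics of a Brownian
particle driven by an arbitrary unidimensional potential with a superimposed
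exponential time-dependent drift, arXiv:1511.07743
\bibitem{u2011} Urdapilleta E 2011 \textit{Phys. Rev. E} \textbf{84} 041904
\bibitem{u2016} Urdapilleta E 2016 Noise-induced interspike interval
correlations and spike train regularization in spike-triggered adapting
neurons, arXiv:1610.09193
\bibitem{s2010} Schwalger T, Fisch K, Benda J and Lindner B 2010
\textit{PLoS Comput. Biol.} \textbf{6} e1001026
\bibitem{s2013} Schwalger T and Lindner B 2013
\textit{Front. Comput. Neurosci.} \textbf{7} 164
\bibitem{ramlow} Ramlow L and Lindner B 2021 \textit{PLoS Comput. Biol.}
\textbf{17} e1009261
\bibitem{farkhooi} Farkhooi F, Muller E and Nawrot M P 2011
\textit{Phys. Rev. E} \textbf{83} 050905
\bibitem{braun} Braun W, Thul R and Longtin A 2017 Evolution of moments and
correlations in non-renewal escape-time processes, arXiv:1704.08669
\bibitem{lacamera} La Camera G \textit{et al} 2006 \textit{J. Neurophysiol.}
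\textbf{96} 3448
\bibitem{lundstrom} Lundstrom B N, Higgs M H, Spain W J and Fairhall A L 2008
\textit{Nat. Neurosci.} \textbf{11} 1335
\bibitem{pozzorini} Pozzorini C, Naud R, Mensi S and Gerstner W 2013
\textit{Nat. Neurosci.} \textbf{16} 942
\bibitem{naud} Naud R and Gerstner W 2012 \textit{PLoS Comput. Biol.}
\textbf{8} e1002711
\bibitem{deger} Deger M, Schwalger T, Naud R and Gerstner W 2014
\textit{Phys. Rev. E} \textbf{90} 062704
\bibitem{bremaud} Br\'emaud P and Massouli\'e L 1996 \textit{Ann. Probab.}
\textbf{24} 1563
\bibitem{kaluza} Kaluza T 1928 \textit{Math. Z.} \textbf{28} 161
\bibitem{liao} Liao H-L, Tang T and Zhou T 2020 Positive definiteness of real
quadratic forms resulting from the variable-step approximation of convolution
operators, arXiv preprint
\bibitem{karlin} Karlin S 1968 \textit{Total Positivity} (Stanford University
Press)
\bibitem{zames} Zames G and Falb P L 1968 \textit{SIAM J. Control}
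\textbf{6} 89
\bibitem{crandall} Crandall M G and Tartar L 1980
\textit{Proc. Amer. Math. Soc.} \textbf{78} 385
\bibitem{loynes} Loynes R M 1962 \textit{Proc. Camb. Phil. Soc.}
\textbf{58} 497
\bibitem{gordin} Gordin M I 1969 \textit{Soviet Math. Dokl.} \textbf{10} 1174
\bibitem{gerstner} Gerstner W and Kistler W M 2002 \textit{Spiking Neuron
Models} (Cambridge University Press)
\bibitem{fusi} Fusi S and Mattia M 1999 \textit{Neural Comput.} \textbf{11} 633
\end{thebibliography}

\end{document}
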